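\documentclass[]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Leb}{\operatorname{Leb}}
\title{Minimax rates for conformal regression on unknown manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction sets for a response $Y$ on an $\ell$-dimensional manifold, given a covariate $X\in[0,1]^d$. The loss is the volume of the symmetric difference with the conditional oracle set, maximized over the covariate. Cholaquidis, Gamboa and Moreno bounded this loss by $n^{-1/((\ell+3)(d+2))}$, up to logarithms, for a locally valid conformal set. We determine the minimax rate. For twice differentiable manifolds and densities, with margin exponent one, it is exactly $n^{-2/(2d+\ell+4)}$ if $\ell\ge3$ and $(\log n/n)^{2/(2d+\ell+4)}$ if $\ell\le 2$. It is attained by a locally valid conformal set that is given neither the manifold nor its boundary. The manifold may have corners and need not be compact. We also treat every margin exponent in $(0,1]$ and manifolds of class $\mathcal C^{1,a}$ for every $a\in(0,1]$. Ignorance of the manifold costs nothing when $a$ exceeds an explicit threshold. Below the threshold it costs a power of $n$, which we determine.
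\end{abstract}

\section{Introduction}

Conformal prediction turns any score into a prediction set with guaranteed finite-sample coverage \cite{vovk}. Since coverage comes for free, procedures are compared by how close they come to the smallest set with the right conditional coverage. This oracle set is an upper level set of the conditional density.

Lei, Robins and Wasserman \cite{lrw} studied this question without covariates. For regression with a real response, Lei and Wasserman \cite{lw} introduced local validity, that is, coverage within each cell of a partition of the covariate space. For densities that are Lipschitz in $x$ and $\beta$-H\"older in $y$, with margin exponent one, they obtained the minimax rate $(\log n/n)^{\beta/(\beta(d+2)+1)}$. Izbicki, Shimizu and Stern \cite{izbicki} proved consistency for split versions of the method.

The sharpest results we know for a multivariate response are those of Ohn \cite{ohn}. There the response lies in a known Euclidean box, the density is jointly H\"older of any order at least one, and the margin exponent is one. Ohn's sets are marginally valid. Their conditional coverage converges at the regression rate, and their shape converges at the minimax rate up to logarithms.

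\section{Conformal inference on unknown manifolds}

Directions, frames, covariance matrices and compositions take values on manifolds. Cholaquidis, Gamboa and Moreno \cite{cgm} carried the method of \cite{lw} to a compact $\mathcal C^2$ submanifold $\M\subset\R^D$, possibly with a $\mathcal C^2$ boundary. Their score uses only Euclidean distances, so it can be computed when $\M$ is unknown. Their main theorem gives the rate $n^{-1/((\ell+3)(d+2))}$, up to logarithms, uniformly over the observed covariates. Other conformal methods for manifolds and metric spaces \cite{zhou,lugosi,amiri,qiu} use distance-based scores, and so aim at different oracle sets.

An unknown manifold raises two difficulties that are absent from \cite{lw,ohn}. First, a kernel estimator is inconsistent at the boundary, whose position is unknown; see \cite{berry}. Second, the oracle set is defined through the volume measure, which is also unknown. For pointwise density estimation, Berenfeld and Hoffmann \cite{bh} asked whether the regularity of an unknown manifold limits the rate. Under a reach condition they showed that it does not for curves. They also showed that uniform consistency fails in their model if the reach condition is dropped.

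We improve the main theorem of \cite{cgm} in three ways.
\begin{enumerate}
\item We obtain the minimax rate, including its logarithmic factor, with the same partition and the same validity guarantee. With one covariate and margin exponent one, the exponent rises from $1/15$ to $1/4$ on the sphere, and from $1/18$ to $2/9$ on the Stiefel manifold of $2$-frames in $\R^3$.
\item We allow corners and non-compact manifolds, drop the lower margin bound, and take the supremum over all covariate values.
\item We allow manifolds of class $\mathcal C^{1,a}$, which may have zero reach, and we find the minimax exponent for every $a$.
\end{enumerate}
Theorem \ref{thmain} is the upper bound and Theorem \ref{thlower} is the lower bound.

Several ingredients come from earlier work. Tangent planes are fitted as in \cite{al}, and such fits are used to estimate the volume measure in \cite{divol}. Boundary points are detected after projection on these planes in \cite{aal}. Replacing boundary estimates by interior ones appears in \cite{srh}, and weights that minimize an error bound go back to \cite{sy}. The peeling that removes a logarithm from plug-in level set rates is that of \cite{rv}. Our use of very close pairs of observations, in both bounds, is modelled on variance estimation with random design \cite{shen}. The lower bounds also use mirrored bumps, as in \cite{ohn}, and corrugations that add volume, in the spirit of \cite{nash}.

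\subsection{Local validity in a nutshell}

Let $(X_i,Y_i)$, $i\ge1$, be i.i.d.\ with law $P$, and suppose that the first $n$ pairs are observed. Let $\nu$ be the $\ell$-dimensional Hausdorff measure on $\M$, and let $p(y|x)$ be the conditional density with respect to $\nu$. For $\alpha\in(0,1)$ the oracle set is
\begin{equation}\label{oracle}
\C_P(x)=\{y\in\M:p(y|x)\ge t_x\},\qquad\text{where } P(\C_P(x)\,|\,x)=1-\alpha .
\end{equation}
A prediction set $\C_n(x)$ is a data-dependent subset of $\R^D$, and its loss is
\[
\mathcal L(\C_n)=\sup_{x\in[0,1]^d}\nu\big(\C_n(x)\triangle\C_P(x)\big).
\]
Only the part of $\C_n(x)$ that lies on $\M$ matters.

\begin{definition}[\cite{lw}]
The set $\C_n$ is \textbf{locally valid} for a partition $\{A_k\}$ if
$\mathbb P(Y_{n+1}\in\C_n(X_{n+1})\,|\,X_{n+1}\in A_k)\ge1-\alpha$
for every law $P$ on $[0,1]^d\times\R^D$ and every cell of positive probability.
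\end{definition}

\section{Assumptions}\label{assump}

Fix $d,\ell\ge1$, $a\in(0,1]$, $\beta\in[1,1+a]$, $\gamma\in(0,1]$ and $L\ge1$, and put $t_0=1/L$. Let $\mathcal P$ be the class of laws that satisfy the following hypotheses. The manifold varies with the law.

\begin{itemize}
\item[H0] $\M\subset\R^D$ is closed. For each $y\in\M$ there are an $\ell$-dimensional subspace $T_y$, a map $\phi_y:T_y\to T_y^\perp$ and a set $\Omega_y\subset T_y$ such that
\[
\M\cap B(y,1/L)=\Phi_y(\Omega_y)\cap B(y,1/L),\qquad \Phi_y(u)=y+u+\phi_y(u).
\]
Here $\phi_y(0)=0$, $D\phi_y(0)=0$ and $\|D\phi_y(u)-D\phi_y(u')\|\le L\|u-u'\|^a$. The set $\Omega_y$ is either $T_y$ or, in some orthonormal coordinates, the closed epigraph of an $L$-Lipschitz function (a half-line if $\ell=1$).
\item[H1] $P$ has a density with respect to $\Leb\times\nu$ on $[0,1]^d\times\M$.
\item[H2] The density of $X$ is at least $1/L$ on $[0,1]^d$.
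\item[H3] $\|p(\cdot|x)-p(\cdot|x')\|_\infty\le L\|x-x'\|$.
\item[H4] For each $x$ a level $t_x$ as in \eqref{oracle} exists, and for all $s>0$,
\[
P\big(|p(Y|x)-t_x|\le s\,\big|\,x\big)\le Ls^\gamma,\qquad P\big(p(Y|x)<t_0\,\big|\,x\big)\le\alpha/2 .
\]
\item[H5] $p\le L$, and for each $(x,y)$ there is $g\in\R^D$ with $\|g\|\le L$ such that
$|p(y'|x)-p(y|x)-\langle g,y'-y\rangle|\le L\|y'-y\|^\beta$ for all $y'\in\M$.
\end{itemize}

The setting of \cite{cgm} falls under $a=1$, $\beta=2$, provided its $\mathcal C^2$ hypothesis on the density is read as a uniform bound, as a rate requires. Indeed, a compact $\mathcal C^2$ manifold with $\mathcal C^2$ boundary satisfies H0 for some $L$. The first inequality in H4 is Polonik's margin condition \cite{polonik}, which is the upper half of the condition in \cite{cgm}. The second implies $t_x\ge t_0$, and it holds automatically once $L\ge2\nu(\M)/\alpha$. Hypothesis H0 also covers manifolds with corners, such as the simplex.

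The rates involve two exponents,
\[
\theta_1=\frac1{2+d+\ell/\beta},\qquad
\theta_2=\frac{2+4a/\ell}{2+\ell/\beta+\ell/(2a)},
\]
and the following sequences.
\begin{enumerate}
\item $r_n=n^{-\theta_1}$ if $\beta\gamma<\ell$, and $r_n=(\log n/n)^{\theta_1}$ if $\beta\gamma\ge\ell$.
\item The target accuracy is $\delta=\delta_n=\max\{r_n,(\log^2n/n)^{\theta_2}\}$.
\item The bandwidths are $h=\delta^{1/\beta}$, $\eta=(\log^2n/n)^{1/\ell}$ and $\epsilon=\min\{\eta,\delta^{1/(2a)}\}$.
\item As in \cite{cgm}, $w_n=(\log n/n)^{1/(d+2)}$. The cells $A_k$ are the cubes of side $1/\lceil1/w_n\rceil$ that partition $[0,1]^d$, and $x_k$ is the centre of $A_k$.
\end{enumerate}

\section{Locally valid sets from a corrected kernel estimator}\label{method}

Take five disjoint blocks $I_0,\dots,I_4$ of $\lfloor n/5\rfloor$ observations each. Let $\hat Q_j$ be the empirical law of the responses in $I_j$. The responses in $I_0$ are called \emph{anchors}. Let $K\ge0$ be a smooth radial function on $\R^D$, supported in the unit ball, with $\int_{\R^\ell}K=1$. Write $K_s=s^{-\ell}K(\cdot/s)$ and $m_2=\int_{\R^\ell}u_1^2K(u)\,du$. Minimizers are chosen measurably, and undefined quantities are set to $0$.

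\emph{Tangent planes and boundary.} For $y\in\R^D$, let $\hat\Pi_y$ be an orthogonal projection $\Pi$ of rank $\ell$ that minimizes the maximum of $\|(I-\Pi)(z-y)\|$ over the anchors $z\in B(y,\eta)$. An anchor $z$ is \emph{accepted} if every vector of norm at most $3h$ in the range of $\hat\Pi_z$ lies within $\eta$ of $\hat\Pi_z(z'-z)$ for some anchor $z'\in B(z,4h)$.

\emph{Volume correction.} For $y',y''\in B(y,3\eta)$ put
\begin{align*}
\Gamma_1(y,y')&=K_\eta\big(\hat\Pi_y(y'-y)\big),\\
\Gamma_2(y,y',y'')&=K_\eta\Big(\hat\Pi_y\big(\tfrac{y'+y''}2-y\big)\Big)K_\epsilon\big(\hat\Pi_y(y'-y'')\big)\frac{\|(I-\hat\Pi_y)(y'-y'')\|^2}{2m_2\epsilon^2},
\end{align*}
and let these kernels vanish otherwise. For an anchor $z$ define
\begin{align*}
S(z)&=\int K_h(y-z)\,\hat Q_1(dy),\\
U(z)&=\iint K_h(y-z)\Gamma_1(y,y')\,\hat Q_1(dy)\hat Q_2(dy'),\\
W(z)&=\iiint K_h(y-z)\Gamma_2(y,y',y'')\,\hat Q_1(dy)\hat Q_2(dy')\hat Q_3(dy'').
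\end{align*}
Let $S_k(z)$ be the average of $K_h(Y_i-z)$ over those $i\in I_1$ with $\|X_i-x_k\|\le\delta$, and set
\begin{equation}\label{tilde}
\tilde p_k(z)=\frac{S_k(z)}{S(z)}\left(\frac{U(z)}{S(z)}-\frac{W(z)}{U(z)}\right).
\end{equation}
The unknown volume cancels in $S_k/S$, and the bracket estimates the marginal density of $Y$. The statistic $W$ uses the slopes of very short chords to measure the volume lost by projecting on $\hat\Pi_y$.

\emph{Extrapolation.} Given $y\in\R^D$, consider the accepted anchors $z\in B(y,h\log n)$. Choose real weights $c_z=c_z(y)$, with sum one, that minimize
\begin{equation}\label{program}
\sum_z|c_z|\big(\delta+\|z-y\|^\beta\big)+\Big\|\sum_zc_z(z-y)\Big\|.
\end{equation}
With $z$ ranging over the same anchors, put
\[
\hat p_k(y)=\min\Big\{\sum_zc_z\tilde p_k(z),\ 2\max_zS_k(z)\Big\}.
\]

\emph{Calibration.} Write $y\preceq_ky'$ if $(\hat p_k(y),y)$ is at most $(\hat p_k(y'),y')$ in the lexicographic order of $\R^{1+D}$. Let $n_k=\#\{i\in I_4:X_i\in A_k\}$. For $x\in A_k$ define
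\begin{equation}\label{estimator}
\hat\C_n(x)=\Big\{y:\ \frac{1+\#\{i\in I_4:X_i\in A_k,\ Y_i\preceq_ky\}}{n_k+1}>\alpha\Big\}.
\end{equation}

The first theorem controls the density estimate at the levels that matter, up to the boundary of $\M$. Put $p_k=p(\cdot|x_k)$ and
\[
e_k=\big|\max(\hat p_k,t_0/4)-\max(p_k,t_0/4)\big|.
\]
Constants and the phrase ``$n$ large'' depend only on $\alpha,d,\ell,a,\beta,\gamma,L,K$ and $\lambda$. In particular they do not depend on $\M$ or $D$. All proofs are in the Appendix.

\begin{theorem}\label{th1}
For each $\lambda>0$ there is $A_\lambda$ with the following property. For $n$ large, every $P\in\mathcal P$, every $k$ and every Borel set $R\subset\M$, with probability at least $1-n^{-\lambda}$,
\[
\sup_\M e_k\le A_\lambda\delta\sqrt{\log n}
\qquad\text{and}\qquad
\int_Re_k^2\,d\nu\le A_\lambda\delta^2\big(\nu(R)+h^\ell\log^{\ell+1}n\big).
\]
If $\beta\gamma\ge\ell$, the factor $\sqrt{\log n}$ can be dropped.
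\end{theorem}

The main result follows. When $\beta\gamma<\ell$, the second bound of Theorem \ref{th1} lets us take the supremum over $x$ without losing a logarithm.

\begin{theorem}\label{thmain}
The set $\hat\C_n$ is locally valid for every $n$. For each $\lambda>0$ there is $A_\lambda$ such that, for $n$ large and every $P\in\mathcal P$, with probability at least $1-n^{-\lambda}$,
\[
\mathcal L(\hat\C_n)\le A_\lambda\,\delta_n^{\gamma}
\qquad\text{and}\qquad
\sup_x\big|P(\hat\C_n(x)\,|\,x)-(1-\alpha)\big|\le A_\lambda w_n .
\]
\end{theorem}

\begin{remark}\label{rate}
With $s=2+d+\ell/\beta$, one has $\theta_2>\theta_1$ exactly when
\[
a>a^*:=\frac{\ell}{s+d+\sqrt{(s+d)^2+8s}},
\]
and then $\delta_n=r_n$ for $n$ large. Since $a^*<\beta/2$, this always happens in the setting of \cite{cgm}. There the rate is
\[
n^{-\frac{2\gamma}{2d+\ell+4}}\quad\text{if }2\gamma<\ell,\qquad\quad
\Big(\frac{\log n}n\Big)^{\frac{2\gamma}{2d+\ell+4}}\quad\text{if }2\gamma\ge\ell .
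\]
This is polynomially faster than $n^{-1/((\ell+3)(d+2))}$ for all $d$ and $\ell$ as soon as $\gamma>7/24$. The rate stated in \cite{cgm} does not involve $\gamma$, because the errors enter their level set lemma linearly, which corresponds to $\gamma=1$. Theorem \ref{thlower} shows that over $\mathcal P$ the dependence on $\gamma$ cannot be removed.
\end{remark}

\begin{remark}\label{known}
If $\M$ is known, replace \eqref{tilde} by $S_k(z)/\int K_h(y-z)\nu(dy)$. Both theorems then hold with $\delta_n=r_n$ for every $a$, because the second term of $\delta_n$ is needed only in Lemma \ref{lemvolume}.
\end{remark}

\section{Lower bounds}

The case $\beta\gamma>\ell$ occurs only for curves. There H4 automatically holds with exponent one and a larger constant (Lemma \ref{lemcurve}), so $\gamma$ should be replaced by $1$. With this convention the next theorem covers all values of the parameters.

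\begin{theorem}\label{thlower}
Assume that $\beta\gamma\le\ell$ or $\gamma=1$. There are $L_0,c>0$ such that the following holds for $L\ge L_0$, for $n$ large, and for every prediction set $\C_n$, valid or not.
\begin{itemize}
\item[(a)] $\sup_{P\in\mathcal P}\mathbb P\big(\mathcal L(\C_n)\ge c\,r_n^\gamma\big)\ge1/4$. This holds even if $\M$ is a known flat ball.
\item[(b)] If $a<a^*$ and $D>\ell$, then
$\sup_{P\in\mathcal P}\mathbb P\big(\mathcal L(\C_n)\ge c\,n^{-\gamma\theta_2}/\log^3n\big)\ge1/4$.
\end{itemize}
\end{theorem}

Thus the minimax exponent is $\gamma\min(\theta_1,\theta_2)$, and for $a>a^*$ the minimax rate is exactly $r_n^\gamma$. By Remark \ref{known}, the slower rate for $a<a^*$ is caused entirely by not knowing the manifold. For example, $a^*\approx0.136$ when $\ell=2$ and $d=\beta=1$, and $a^*\to\beta/2$ as $\ell\to\infty$.

\section{Non-compact manifolds}

For non-compact manifolds, \cite{cgm} obtains asymptotic conditional validity without a rate. Theorem \ref{thmain} does not use compactness. It needs the uniform local geometry in H0 and the second inequality in H4, which confines the problem to a region of volume at most $2/t_0$. No moment condition is required. The rates for the loss and for the conditional coverage therefore apply to the half-cylinder $S^1\times[0,\infty)$ and to the cone of positive semidefinite matrices.

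\section{Computational aspects}

Problem \eqref{program} is convex and does not depend on the cell. Calibration requires one sort per cell and no refitting. If $2a\ge\beta$, as in \cite{cgm}, fact (G3) below gives $\int K_h(y-z)\nu(dy)=1+O(\delta)$ away from the boundary. One may then take $\tilde p_k=S_k$ and omit $S$, $U$ and $W$.

\section{Conclusions and future work}

Locally valid conformal sets attain the minimax exponent on an unknown manifold. Neither the boundary nor a lack of compactness affects the rate, whereas roughness below $a^*$ does. For $a\le a^*$ our two bounds differ by a power of $\log n$. The procedure takes $\ell$, $a$, $\beta$ and the sign of $\ell-\beta\gamma$ as inputs. Adaptation to these, smoothness beyond two, and a numerical study remain to be done.

\appendix
\section{Appendix}

We write ``w.h.p.'' for ``with probability at least $1-n^{-\lambda}$, for any prescribed $\lambda$'', with constants that may depend on $\lambda$. The intersection of polynomially many such events again holds w.h.p.

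\subsection{Proof of Theorem \ref{th1}}

From the definitions and the inequality $\theta_2\le4a/\ell$, for $n$ large,
\begin{equation}\label{scales}
n\delta^{d+2}h^\ell\ge1,\qquad\eta=o(h),\qquad\max\{w_n,\eta^{4a},\epsilon^{2a},h^{1+a}\}\le\delta .
\end{equation}
If $\beta\gamma\ge\ell$, then $n\delta^{d+2}h^\ell\ge\log n$.

Let $Q$ be the law of $Y$ and $q$ its density, which is bounded and Lipschitz by H5. By H2 and H3 there is $q_0>0$ such that $q(y)\ge q_0$ whenever $p(y|x)\ge t_0/16$ for some $x$. Put $\M_j=\{q\ge2^{-j}q_0\}$. Points of $\M$ at distance $o(1)$ from $\M_j$ belong to $\M_{j+1}$. Let $\Pi_y$ be the projection on $T_y$, and let $d_\partial(y)$ be the Euclidean distance from $y$ to $\partial\M$. We use three consequences of H0, valid for small $s$.

\begin{itemize}
\item[(G1)] $\nu(B(y,s))\asymp s^\ell$ for $y\in\M$. There is $c_0>0$ such that, for $u\in\Omega_y$, the set $B(u,s)\cap\Omega_y$ contains a ball of $T_y$ of radius $c_0s$. For $u\in\partial\Omega_y$, so does $B(u,s)\setminus\Omega_y$. These are the cone conditions of a Lipschitz epigraph.
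\item[(G2)] Let $d_\partial(y)\ge10s$, and let $\Pi$ be a projection of rank $\ell$ with $\|\Pi-\Pi_y\|\lesssim s^a$. Then
\[
\M\cap B(y,3s)\subset\{y+u+\phi(u):u\in\operatorname{Im}\Pi,\ \|u\|\le4s\}\subset\M,
\]
where $\phi$ takes values in $\ker\Pi$, $\phi(0)=0$, $\|D\phi\|\lesssim s^a$, and $D\phi$ has bounded $a$-H\"older seminorm. To see this, apply the inverse function theorem to $u\mapsto\Pi(\Phi_y(u)-y)$. On $B(0,9s)\subset\Omega_y$ its derivative is within $O(s^a)$ of a fixed isometry.
\item[(G3)] $V(z):=\int K_h(y-z)\nu(dy)\le1+O(h^{2a})$ for $z\in\M$. If $d_\partial(z)\ge2h$, then $V(z)=1+O(h^{2a})$ and $\int K_h(y-z)(y-z)\nu(dy)=O(h^{1+a})$. Indeed, for $\|u\|\le h$ we have $\phi_z(u)=O(h^{1+a})$ and $\|\Phi_z(u)-z\|^2=\|u\|^2+O(h^{2+2a})$. The Jacobian is $1+O(h^{2a})$, and $K$ is radial.
\end{itemize}
If $d_\partial(z)\ge2h$, then (G3) and H5 give
\begin{equation}\label{bias}
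\int K_h(y-z)f(y)\nu(dy)=f(z)V(z)+O(\delta)
\end{equation}
for $f=p(\cdot|x)$. Averaging over $x$ gives \eqref{bias} for $f=q$. It also holds for $f=q^2$, because $q(y)^2=2q(z)q(y)-q(z)^2+O(h^2)$ on $B(z,h)$.

\begin{lemma}\label{lemanchors}
The following statements, which involve only $I_0$, hold w.h.p.
\begin{itemize}
\item[(a)] $\|\hat\Pi_y-\Pi_y\|\lesssim\eta^a$ for all $y\in\M_2$.
\item[(b)] An anchor $z\in\M_1$ is accepted if $d_\partial(z)\ge10h$, and rejected if $d_\partial(z)<2h$.
\item[(c)] For all $y\in\M_0$ the minimum of \eqref{program} is $O(\delta)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\eta'=\eta/\log\log n$. A ball of radius $\eta'/5$ centred in $\M_3$ has $Q$-mass at least of order $\eta'^\ell\gg\log n/n$. Hence a maximal $\eta'/2$-separated subset of $\M_3$ has at most $n$ points. A union bound shows that w.h.p.\ every point of $\M_3$ is within $\eta'$ of an anchor. We work on this event.

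Let $y\in\M_2$ and $\eta\le s\le h\log n$. By (G1), $\Omega_y\cap B(0,s/2)$ contains a ball $B(u_0,20r)$ with $r=c_0s/40$. Take an orthonormal basis $(\mathbf e_i)$ of $T_y$. Choose an anchor $z_0$ within $\eta'$ of $\Phi_y(u_0)$, and anchors $z_i$ within $\eta'$ of $\Phi_y(u_0+r\mathbf e_i)$. They lie in $B(y,s)$ and satisfy
\begin{equation}\label{simplex}
\Pi_y(z_i-z_0)=r(\mathbf e_i+o(1))\quad(i\ge1),\qquad d_\partial(z_i)\ge18r\quad(i\ge0).
\end{equation}

(a) Take $s=\eta$. The criterion that defines $\hat\Pi_y$ is at most $L\eta^{1+a}$ at $\Pi_y$, hence also at $\hat\Pi_y$. Thus $\|(I-\hat\Pi_y)\Pi_y(z_i-z_0)\|\le4L\eta^{1+a}$, and \eqref{simplex} gives $\|(I-\hat\Pi_y)\Pi_y\|\lesssim\eta^a$. For projections of equal rank this norm equals $\|\hat\Pi_y-\Pi_y\|$.

(b) Acceptance follows from (G2) with $s=h$ and the $\eta'$-density of the anchors. If $d_\partial(z)<2h$, then (G1) gives a ball $B(u_1,c_0h)\subset B(0,3h)\setminus\Omega_z$. Any $z'\in\M\cap B(z,4h)$ equals $\Phi_z(u')$ for some $u'\in\Omega_z$. By (a),
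\[
\|\hat\Pi_z(z'-z)-\hat\Pi_zu_1\|\ge\|u'-u_1\|-o(h)>\eta ,
\]
so $z$ is rejected.

(c) Take $r=h$. By (b) the anchors $z_i$ are accepted. Use as weights the barycentric coordinates of $0$ with respect to the points $\Pi_y(z_i-y)$. They are bounded, by \eqref{simplex}. The tangential part of $\sum_ic_{z_i}(z_i-y)$ vanishes, and its normal part is $O(h^{1+a})=O(\delta)$.
\end{proof}

From now on we condition on a block $I_0$ for which Lemma \ref{lemanchors} holds.

\begin{lemma}\label{lemvolume}
W.h.p., every accepted anchor $z\in\M_1$ satisfies
\[
\frac1{S(z)}\left(\frac{U(z)}{S(z)}-\frac{W(z)}{U(z)}\right)=\frac1{V(z)}+O(\delta).
\]
\end{lemma}

\begin{proof}
\emph{Means.} Fix $y\in\M\cap B(z,h)$. Then $y\in\M_2$ and $d_\partial(y)\ge h$, so (G2) applies with $s=\eta$ and $\Pi=\hat\Pi_y$. The Jacobian of the resulting graph is $1+\frac12\|D\phi\|_{\rm HS}^2+O(\eta^{4a})$. Put
\[
\tau(y)=\frac12\int K_\eta(u)\|D\phi(u)\|_{\rm HS}^2\,du=O(\eta^{2a}).
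\]
By H5, the symmetry of $K$ and \eqref{scales},
\begin{equation}\label{mean1}
\int\Gamma_1(y,y')Q(dy')=q(y)(1+\tau(y))+O(\delta).
\end{equation}
For $\Gamma_2$, write the coordinates of $y'$ and $y''$ as $u\pm v/2$. Up to an error $O(\eta^{1+2a}+\eta^{4a})=O(\delta)$, the integral $\iint\Gamma_2\,dQ\,dQ$ equals
\[
\frac{q(y)^2}{2m_2\epsilon^2}\iint K_\eta(u)K_\epsilon(v)\Big\|\int_{-1/2}^{1/2}D\phi(u+tv)v\,dt\Big\|^2du\,dv .
\]
The function $t\mapsto D\phi(u+tv)v$ oscillates by $O(\epsilon^{1+a})$. The squared norm of its mean is therefore the mean of its squared norm, up to $O(\epsilon^{2+2a})$. Next substitute $u-tv$ for $u$, and use
\[
\int_{-1/2}^{1/2}K_\eta(u-tv)\,dt=K_\eta(u)+O(\epsilon^2\eta^{-\ell-2})\I_{\{\|u\|\le2\eta\}} .
\]
This changes the integral in $u$ by $O(\epsilon^4\eta^{2a-2})=O(\epsilon^{2+2a})$. Finally, $\int K_\epsilon(v)\|Av\|^2dv=m_2\epsilon^2\|A\|_{\rm HS}^2$ for any linear map $A$. Since $\epsilon^{2a}\le\delta$,
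\begin{equation}\label{mean2}
\iint\Gamma_2(y,y',y'')Q(dy')Q(dy'')=q(y)^2\tau(y)+O(\delta).
\end{equation}
Let $\bar\tau=\int K_h(y-z)\tau(y)\nu(dy)$. Combine \eqref{bias}, \eqref{mean1}, \eqref{mean2} and the bound $h\eta^{2a}\le\delta$. With all functions evaluated at $z$, and up to errors $O(\delta)$,
\begin{equation}\label{means}
\E S=qV,\qquad\E U=q^2(V+\bar\tau),\qquad\E W=q^3\bar\tau .
\end{equation}

\emph{Fluctuations.} W.h.p., $\hat Q_1$ and $\hat Q_2$ give mass $O(s^\ell)$ to every ball of radius $s\in\{3\eta,h\}$. This follows from Chernoff's bound for the balls of radius $2s$ around the sample points. On $\M^3$ the kernel of $W$ is nonnegative and at most
\[
C\eta^{2a}(h\eta\epsilon)^{-\ell}\,\I\{\|y-z\|\le h,\ \ y',y''\in B(y,3\eta),\ \ \|y'-y''\|\le2\epsilon\}.
\]
In $W$, replace $\hat Q_3$, then $\hat Q_2$, then $\hat Q_1$ by $Q$. Given the blocks not yet replaced, each step compares an average of i.i.d.\ nonnegative variables with its mean. By the two bounds just stated, these variables are $O(\eta^{2a}(\eta/(h\epsilon))^\ell)$ and their mean is $O(\eta^{2a})$. Bernstein's inequality gives, w.h.p.,
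\[
|W-\E W|\lesssim\eta^{2a}(\sqrt\kappa+\kappa),\qquad\kappa=\Big(\frac\eta{h\epsilon}\Big)^\ell\frac{\log n}n .
\]
If $\epsilon=\eta$, then $\kappa\le\delta^2$ by \eqref{scales}. Otherwise $\epsilon^{2a}=\delta<\eta^{2a}$, and the inequality $\delta\ge\eta^{\ell\theta_2}$ gives
\[
\eta^{4a}\kappa\le\eta^{4a+2\ell}\delta^{-\ell/\beta-\ell/(2a)}\le\delta^2 .
\]
In particular $\kappa\le1$. In both cases $W-\E W=O(\delta)$. The same argument bounds $|U-\E U|$ and $|S-\E S|$ by $C(\log n/(nh^\ell))^{1/2}=O(\delta)$.

So \eqref{means} holds for $S,U,W$ themselves. Since $q(z)\ge q_0/2$,
\[
\frac US-\frac WU=q\Big(1+\frac{\bar\tau}V-\frac{\bar\tau}{V+\bar\tau}\Big)+O(\delta)=q+O(\eta^{4a}+\delta).
\]
Dividing by $S=qV+O(\delta)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Condition also on the set of indices that enter $S_k$. W.h.p.\ their number $N$ is at least of order $n\delta^d\ge\delta^{-2}h^{-\ell}$. The corresponding responses are i.i.d., with a density within $L\delta$ of $p_k$. Let $\xi(z)$ be $S_k(z)$ minus its conditional mean. By Bernstein's inequality, w.h.p.
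\begin{equation}\label{xi}
\max_z|\xi(z)|\lesssim\big(\log n/(n\delta^dh^\ell)\big)^{1/2}.
\end{equation}

By (G3), $S_k(z)\le p_k(z)+o(1)$ for every anchor. If $p_k(y)<t_0/16$, it follows that $\hat p_k(y)\le t_0/4$, and so $e_k(y)=0$.

If $p_k(y)\ge t_0/16$, then $y\in\M_0$. Lemma \ref{lemanchors}(c) and H5 give $\sum|c_z|\lesssim1$ and $\sum c_zp_k(z)=p_k(y)+O(\delta)$. Together with Lemma \ref{lemvolume} and \eqref{bias}, this yields
\[
\sum_zc_z\tilde p_k(z)=p_k(y)+O(\delta)+\bar\xi(y),\qquad\bar\xi(y):=\sum_z\frac{c_z(y)\xi(z)}{V(z)} .
\]
The truncation in $\hat p_k(y)$ is inactive, because $2S_k(z)=2p_k(y)+o(1)$. Hence $e_k\le C\delta+|\bar\xi|\I_{\M_0}$. The uniform bounds now follow from \eqref{xi} and \eqref{scales}.

For the integral bound we use Talagrand's inequality \cite{bousquet} in the following form. Let $Z_i$ be i.i.d.\ in a separable Hilbert space, with $\|Z_i\|\le b$ and $\E\langle Z_i,g\rangle^2\le s^2$ for all unit vectors $g$. Then, with probability at least $1-e^{-x}$,
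\[
\Big\|\frac1N\sum_{i=1}^N(Z_i-\E Z_i)\Big\|^2\lesssim\frac{\E\|Z_1\|^2}N+\frac{s^2x}N+\frac{b^2x^2}{N^2}.
\]
In $L^2(R\cap\M_0,\nu)$, the function $\bar\xi$ is such an average, with $Z_i=H(\cdot,Y_i)$ and $H(y,y')=\sum_zc_z(y)K_h(y'-z)/V(z)$. The kernel $H$ depends on the data only through $I_0$. It is $O(h^{-\ell})$, it vanishes for $\|y-y'\|>2h\log n$, and $\int|H(y,y')|\nu(dy')\lesssim1$. Thus $\E\|Z_1\|^2\lesssim h^{-\ell}\nu(R)$ and $b^2\lesssim h^{-\ell}\log^\ell n$. Also $\int|H(y,y')|\nu(dy)\lesssim\log^\ell n$, so Schur's test gives $s^2\lesssim\log^\ell n$. Taking $x\asymp\log n$ proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thmain}}

Condition on the blocks $I_0,\dots,I_3$, which fix the order $\preceq_k$, and on which indices of $I_4$ fall in $A_k$. Given $X_{n+1}\in A_k$, the corresponding responses and $Y_{n+1}$ are exchangeable. Local validity follows as in \cite{lw}.

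Let $P\in\mathcal P$, and write $\hat C=\hat\C_n(x_k)\cap\M$, $C=\C_P(x_k)$ and $t=t_{x_k}$.

\emph{Coverage.} We have $\hat C=\{y\in\M:y\succeq_kY_{(j)}\}$, where $Y_{(j)}$ is the calibration response of rank $j=\lfloor\alpha(n_k+1)\rfloor$. Let $F(y)=P(Y\preceq_ky\,|\,A_k)$. Ties have probability zero, so exchangeability gives $\E[F(Y)^m|A_k]=1/(m+1)$ for all $m$. Hence $F(Y)$ is uniform, and $F(Y_{(j)})$ is a uniform order statistic. W.h.p.\ $n_k\gtrsim w_n^{-2}\log n$, so the Dvoretzky--Kiefer--Wolfowitz inequality gives, w.h.p.,
\[
P(\hat C\,|\,A_k)=1-\alpha+O(w_n).
\]
Let $\mathcal N=\{p_k\ge t_0/2\}$, so that $\nu(\mathcal N)\le2/t_0$. By Theorem \ref{th1} and H3, for all $x\in A_k$,
\[
\{p(\cdot|x)\ge t_0\}\subset\M\cap\{\hat p_k\ge3t_0/4\}\subset\mathcal N .
\]
The middle set is an upper set for $\preceq_k$. By H4 its probability given $A_k$ is at least $1-\alpha/2$, so it contains $\hat C$. Thus $\hat C\subset\mathcal N$, and H3 gives $P(\hat C|x)=1-\alpha+O(w_n)$ for all $x\in A_k$.

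\emph{Loss.} Let $G,G'\subset\mathcal N$ be two sets, one of which contains the other. Then $(t_0/2)\,\nu(G\triangle G')\le|P(G|x_k)-P(G'|x_k)|$. Since $p_k\le L$, this implies
\begin{equation}\label{nested}
\nu(G\triangle C)\lesssim\nu(G'\triangle C)+|P(G|x_k)-(1-\alpha)| .
\end{equation}
Put $R_s=\{y\in\mathcal N:|p_k(y)-t|\le s\}$. By H4, $\nu(R_s)\lesssim s^\gamma$.

First take $G=\C_P(x)$ and $G'=\{p(\cdot|x)\ge t\}$, with $x\in A_k$. By H3, $G'\triangle C\subset R_{L\sqrt d\,w_n}$ and $P(G|x_k)=1-\alpha+O(w_n)$. So $\nu(\C_P(x)\triangle C)\lesssim w_n^\gamma\le\delta^\gamma$.

Next take $G=\hat C$ and $G'=\M\cap\{\hat p_k\ge t\}$. On $G'\triangle C$ we have $|p_k-t|\le e_k\le1$. If $\beta\gamma\ge\ell$, then $e_k\lesssim\delta$, and $\nu(G'\triangle C)\lesssim\delta^\gamma$. If $\beta\gamma<\ell$, apply Theorem \ref{th1} to the $O(\log n)$ sets $R_{2^i\delta}$ with $i\ge1$ and $2^{i-1}\delta\le1$. By Markov's inequality,
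\[
\nu(G'\triangle C)\le\nu(R_\delta)+\sum_i\frac{\int_{R_{2^i\delta}}e_k^2\,d\nu}{(2^{i-1}\delta)^2}
\lesssim\delta^\gamma+\sum_i4^{-i}\big(2^{i\gamma}\delta^\gamma+\delta^{\ell/\beta}\log^{\ell+1}n\big).
\]
This is $O(\delta^\gamma)$, because $\ell/\beta>\gamma$. In both cases \eqref{nested} gives $\nu(\hat C\triangle C)\lesssim\delta^\gamma$. The triangle inequality and a union bound over $k$ complete the proof. \qed

\begin{lemma}\label{lemcurve}
If $\ell=1$ and $\beta\gamma>1$, then $P(|p(Y|x)-t_x|\le s\,|\,x)\lesssim s$, uniformly over $\mathcal P$.
\end{lemma}

\begin{proof}
Here $\beta>1$, so $p=p(\cdot|x)$ has a derivative $\dot p$ with respect to arc length. Suppose that $|p(y)-t_x|\le s$ and $|\dot p(y)|\le s^{1-1/\beta}$, with $s$ small. By H5, $|p-t_x|\lesssim s$ on an arc of length $s^{1/\beta}$, and H4 gives $s^{1/\beta}\lesssim s^\gamma$. This fails for a small fixed $s=s_1$. Hence $|\dot p|\gtrsim1$ on $\{|p-t_x|\le s_1\}$. The set $\{|p-t_x|\le s_1/2\}$ is covered by arcs of fixed length on which this bound holds. Each arc has probability $\gtrsim1$, so boundedly many suffice. On each of them $p$ is monotone, and $\{|p-t_x|\le s\}$ has length $O(s)$.
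\end{proof}

\subsection{Proof of Theorem \ref{thlower}(a)}

In the rest of the paper $h,\delta,\eta,\epsilon$ are redefined. We take $h\to0$ and $\delta=\kappa h^\beta$, with $0<\kappa\le1/6$. The space $\mathcal C^\beta$ consists of the Lipschitz functions if $\beta=1$, and is $\mathcal C^{1,\beta-1}$ otherwise.

Let $\Omega$ be the closed unit ball of $\R^\ell$, and let $J(v)=(1+\|v\|^2)^{1/2}$. For $\phi:\R^\ell\to\R$ and $f>0$, let $P_{\phi,f}$ be the law on $\{(u,\phi(u)):u\in\Omega\}$ with $\nu$-density $f(u)/Z$, where $Z=\int_\Omega fJ(\nabla\phi)$. We identify points of this graph with their coordinate $u$.

\emph{The base density.} Let $m_n$ be given functions that tend to $1$ uniformly on $\Omega$. We construct $f_0:\Omega\to[1/2,2]$, even in $u_1$ and bounded in $\mathcal C^\beta$. We also construct a slope $\varsigma\in[h^{\beta-1},1]$ and disjoint cubes $\mathcal Q_j=c_j+[-h,h]^\ell\subset\{u_1>0\}$, $1\le j\le N$, such that:
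\begin{itemize}
\item[(F1)] $f_0(u)=1+\varsigma(u_1-c_{j1})$ on $\mathcal Q_j$, \ $Nh^{\ell-1+\beta}/\varsigma\asymp h^{\beta\gamma}$, \ and $Nh^\ell\to0$;
\item[(F2)] $\Leb\{|f_0-t|\le s\}\lesssim s^\gamma$ whenever $|t-1|\le h^\beta$ and $s>0$;
\item[(F3)] $\int_{\{f_0\ge1\}}f_0m_n=(1-\alpha)\int_\Omega f_0m_n$.
\end{itemize}
Choose $0<z_-<z_+<1$ so that $\{|u_1|\ge z\}$ fills more than a fraction $1-\alpha$ of $\Omega$ for $z=z_-$, and less for $z=z_+$. Fix a small $\tau>0$. Start from $F(|u_1|-z)$ with $z\in[z_-,z_+]$. Here $F$ is smooth and nondecreasing, $F(s)=1+s$ near $0$, and $F=1\pm\tau$ outside $[-2\tau,2\tau]$.

If $\beta\gamma>\ell$, then $\ell=\gamma=1$. In this case keep the function as it is, with $N=\varsigma=1$ and $c_1=z$.

If $\beta\gamma\le\ell$, modify it on a ball $B'$ of radius $\tau$ inside $\Omega\cap\{0<u_1<z_--2\tau\}$, and symmetrically on the mirror image of $B'$. Let $B$ be the concentric ball of radius $Ch^{\beta\gamma/\ell}$, with $C$ large. On the concentric ball of radius $\tau/2$ put
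\[
f_0(u)=1-3h^\beta-\operatorname{dist}(u,B)^\beta+h^\beta\sum_{j\le N}\Psi\big((u-c_j)/h\big),
\]
and pass to the constant $1-\tau$ with a fixed cutoff. The function $\Psi\ge0$ is smooth and compactly supported, has no critical value in $[1,5]$, and equals $3+v_1$ on $[-1,1]^\ell$. (Take a function of the gauge of a smooth convex body with a flat face.) The $N\asymp h^{\beta\gamma-\ell}$ bumps have disjoint supports in $B$, and $\varsigma=h^{\beta-1}$.

Property (F1) is clear. In (F2), the crossing at $|u_1|=z$ contributes $O(s)$. The ball $B'$ contributes $O(Nh^\ell s/h^\beta)$ if $s\le h^\beta$, and $O((h^{\beta\gamma/\ell}+s^{1/\beta})^\ell)$ otherwise. For $s\le1$ all these terms are $O(s^\gamma)$. Finally $|f_0-1|\le2\tau$, so for small $\tau$ the intermediate value theorem gives a $z$ for which (F3) holds.

\emph{The perturbations.} Let $\psi:\R\to[0,1]$ be smooth, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. Put $\psi_j(u)=\prod_i\psi((u_i-c_{ji})/h)$ and $\bar u=(-u_1,u_2,\dots,u_\ell)$. For $\omega\in[-1,1]^N$ let
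\[
f_\omega(u)=f_0(u)+\delta\sum_j\omega_j\big(\psi_j(u)-\psi_j(\bar u)\big),\qquad E_j=\{\psi_j=1,\ |f_0-1|\le\delta/2\}.
\]
The total volume of the sets $E_j$ is $\Delta=Nh^{\ell-1}\delta/\varsigma\asymp\kappa h^{\beta\gamma}$. In particular $\Delta\gtrsim\delta$. Below, ``the cubes'' means the $\mathcal Q_j$ and their mirror images.

\begin{lemma}\label{lemoracle}
Suppose that:
\begin{itemize}
\item $\nabla\phi$ is uniformly $o(1)$ and has bounded $a$-H\"older seminorm;
\item $f-f_\omega$ is supported in the cubes and bounded in $\mathcal C^\beta$, it is $o(\delta)$, and its gradient is $o(\varsigma)$;
\item $P_{\phi,f}(f_0\ge1)=1-\alpha+o(\delta)$.
\end{itemize}
Then, for $n$ large, $P_{\phi,f}$ satisfies H0, H4 and H5 with a fixed constant. Its oracle set contains $E_j$ if $\omega_j=1$, and is disjoint from $E_j$ if $\omega_j=-1$.
\end{lemma}

\begin{proof}
Hypothesis H5 is immediate, and H0 follows from the inverse function theorem as in (G2).

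Consider the slabs $\{|f_0-1|\le3\delta\}$ of the cubes. Their total volume is $O(\Delta)$. Since $3\delta/\varsigma\le h/2$, the bumps do not depend on $u_1$ there. For $|t-1|\le\delta$, the sets $\{f_\omega\ge t\}$ and $\{f_0\ge t\}$ differ only inside the slabs. They have equal volume, because what is gained in $\mathcal Q_j$ is lost in its mirror image. On the slabs $fJ(\nabla\phi)=1+o(1)$, so the probabilities of the two sets differ by $o(\Delta)$.

The sets $\{1-\delta/8\le f_0<1\}$ and $\{1\le f_0<1+\delta/8\}$ have probability $\gtrsim\Delta$. Since $f-f_\omega=o(\delta)$, it follows that
\[
P_{\phi,f}(f\ge1-\delta/4)>1-\alpha>P_{\phi,f}(f\ge1+\delta/4).
\]

Now let $|t-1|\le\delta/4$. We claim that $\Leb\{|f-t|\le s\}\lesssim s^\gamma$. For $s>\delta$ this follows from (F2), because $|f-f_0|\le2\delta$. For $s\le\delta$, use (F2) outside the cubes. Inside them the set lies in the slabs, where $|\partial_1f|\ge\varsigma/2$. Its volume there is $O(Nh^{\ell-1}s/\varsigma)=O(h^{\beta\gamma}s/h^\beta)=O(s^\gamma)$.

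Hence the oracle set is $\{f\ge t\}$ for some $t$ with $|t-1|\le\delta/4$, and H4 holds. The last assertion follows because $|f-1-\omega_j\delta|\le\delta/2+o(\delta)$ on $E_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thlower}(a)]
Take $\phi=0$, $m_n=1$, $h^\beta=r_n$, and $\kappa$ a small constant. Let $X$ be uniform, and given $X=x$ let $Y$ have law $P_{0,f_{\omega(x)}}$. The coordinates of $\omega(x)$ will be $(2/\delta)$-Lipschitz. As $Z$ does not depend on $\omega$, H3 holds. Moreover $P_{0,f_\omega}(f_0\ge1)=1-\alpha+O(\delta Nh^\ell)$. By Lemma \ref{lemoracle} these laws belong to $\mathcal P$.

If $\beta\gamma<\ell$, take $\omega(x)=(1-\|x\|/\delta)_+\,\omega$ with $\omega$ uniform on $\{-1,1\}^N$. Changing one sign changes the law of the sample by $O(n\delta^{d+2}h^\ell)=O(\kappa^{d+2})$ in Kullback--Leibler divergence. We now use Assouad's argument \cite{tsybakov}. Call $u\in E_j$ \emph{wrong} if $\I\{u\in\C_n(0)\}\ne\I\{\omega_j=1\}$. For small $\kappa$, each $u$ is wrong with probability at least $2/5$. The volume of the wrong points is at most $\Delta$ and has mean at least $2\Delta/5$. It is therefore at least $\Delta/10$ with probability at least $1/3$. Since $\Delta\asymp r_n^\gamma$, this proves the claim.

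If $\beta\gamma\ge\ell$, then $N$ is bounded. Choose $T\asymp\delta^{-d}$ points $x^{(i)}\in[0,1]^d$ that are $2\delta$-separated. Under hypothesis $i$, let all coordinates of $\omega(x)$ equal $2(1-\|x-x^{(i)}\|/\delta)_+-1$. At $x^{(i)}$, the oracle sets of hypotheses $i$ and $i'\ne i$ differ by volume at least $\Delta$. The divergences are $O(n\delta^{d+2}h^\ell)=O(\kappa^{d+2}\log n)$, whereas $\log T\ge(d\theta_1/2)\log n$. For small $\kappa$, Fano's inequality \cite{tsybakov} shows that under some hypothesis the loss is at least $\Delta/2$ with probability at least $1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thlower}(b)}

The manifold will be the graph of a random function with a coarse part and a fine part. The fine part adds volume so as to offset the change from $f_0$ to $f_\omega$ exactly. Isolated observations then carry no information on $\omega$. A close pair does see the slope of the fine part, but the unknown slope of the coarse part hides it. The next lemma quantifies this effect. We write $d_H$ for the Hellinger distance between laws.

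\begin{lemma}\label{lemhide}
Let $\zeta$ have density $\varphi^2$, where $\varphi\ge0$ is smooth and supported in the unit ball. Let $\mathcal V$ be a vector field with $\mathcal C^2$ norm $r$ on the ball of radius $2$. If the sign is chosen fairly and independently, then $d_H(\zeta\pm\mathcal V(\zeta),\zeta)\le C_\varphi r^2$.
\end{lemma}

\begin{proof}
We may assume that $r$ is small. By the change of variables formula, the square roots of the densities of $\zeta+\mathcal V(\zeta)$ and $\zeta-\mathcal V(\zeta)$ are $\varphi\mp\dot\varphi+O(r^2)$, where $\dot\varphi=\langle\nabla\varphi,\mathcal V\rangle+\frac12\varphi\operatorname{div}\mathcal V$. The square root of the average of the two densities is thus $(\varphi^2+\dot\varphi^2)^{1/2}+O(r^2)$. A nonnegative function with bounded Hessian satisfies $\|\nabla\varphi\|^2\lesssim\varphi$, so $\dot\varphi^2\lesssim r^2\varphi$. The square root is therefore $\varphi+O(r^2)$, and its support is bounded.
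\end{proof}

\emph{Step 1: scales.} Put $\sigma=4a/\ell$. The condition $\theta_2<\theta_1$ reads
\[
2/\sigma>d+(1+\sigma)(2+d+\ell/\beta).
\]
It implies $\ell>8a$ and $2a<\beta$, hence $a<1$. It follows that $\ell/\beta\ge3/4$, and the displayed inequality then forces $\sigma<1/3$. Define
\[
\eta=n^{-1/\ell},\quad h^\beta=\epsilon^{2a}=n^{-\theta_2},\quad\rho=\frac\epsilon\eta,\quad v=\frac{h^\beta}{\log^2n},\quad\delta=\frac{h^\beta}{\log^3n}.
\]
The definition of $\theta_2$ gives the two equivalent identities
\begin{equation}\label{identity}
n^2h^\ell\epsilon^\ell=\rho^{-4a},\qquad\eta=h\rho^{1+\sigma}.
\end{equation}
Since $\theta_2<\beta/\ell$, the ratios $\eta/h$, $\rho$ and $\eta/\rho$ are negative powers of $n$. Let $s_*\asymp\eta\rho^\sigma/\log n$ be of the form $2^{-i}\eta$. Then $\epsilon\ll s_*\ll\eta\ll h$.

\emph{Step 2: the random graph.} In the sums over $j\in\mathbb Z^\ell$ below, we keep only the terms whose support meets $B(0,2)$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]^\ell$ and supported in $[-2,2]^\ell$. Let the vectors $\zeta_{s,j}\in\R^{\ell+1}$ be i.i.d., with a density as in Lemma \ref{lemhide}. The coarse part is
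\[
\phi_c(u)=\sum_{s\in\{\eta,\eta/2,\dots,s_*\}}\ \sum_js^{1+a}\chi(u/s-j)\,\big\langle\zeta_{s,j},(1,u/s-j)\big\rangle .
\]
Since $0<a<1$, summing over the scales shows that $\|\nabla\phi_c\|\lesssim\eta^a$, that $\nabla\phi_c$ has bounded $a$-H\"older seminorm, and that $\|\nabla^{k+1}\phi_c\|\lesssim s_*^{a-k}$ for $k\ge1$.

For the fine part we need a smooth, compactly supported function $e$ with
\[
\sum_je(u-j)^2=1,\qquad\sum_j\nabla e(u-j)\nabla e(u-j)^\top=c_eI,\qquad c_e>0 .
\]
In dimension one, let $e_0(t)=\exp(-1/(4-t^2))$ on $(-2,2)$ and $0$ elsewhere, and normalize the sequence $(e_0(t-j))_j$ to unit Euclidean length. Because $e_0$ is strictly log-concave, this curve has nonzero speed. Reparametrize it at constant speed by a map that commutes with integer translations. In dimension $\ell$, take the tensor product.

Let $G=(G_{1,j},G_{2,j})_j$ be a standard Gaussian vector, independent of $\zeta$. Put
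\[
\xi_m(u)=\sum_jG_{m,j}\,e(mu/\epsilon-j)\quad(m=1,2),\qquad\xi=b\,(\xi_1\cos\vartheta+\xi_2\sin\vartheta),
\]
where $b^2=v\epsilon^2/c_e$. The function $\vartheta(u)$ depends on $(\omega,\zeta)$ and is chosen in Step 3. The manifold is the graph of $\phi=\phi_c+\xi$.

Given $\zeta$, the field $\xi$ is centred Gaussian, with constant variance $b^2$ on $\Omega$ and with a dependence range $C_0\epsilon$. Because the variance is constant, $\nabla\xi(u)$ is independent of $\xi(u)$. Its covariance is
\[
\Sigma=\Sigma_0+b^2\nabla\vartheta\nabla\vartheta^\top,\qquad\Sigma_0=v(1+3\sin^2\vartheta)I .
\]

\emph{Step 3: matching the volume.} Let $\bar J(p,\Sigma)$ be the mean of $J$ under the Gaussian law $\mathcal N(p,\Sigma)$, and let $\bar J_0(p)=\bar J(p,\frac52vI)$. The function $\bar J$ is even in $p$. All its derivatives are bounded, since $\partial_{\Sigma_{ij}}\bar J=\frac12\partial_{p_i}\partial_{p_j}\bar J$. Consider
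\[
(p,\vartheta)\mapsto\frac1v\left(\frac{\bar J(p,v(1+3\sin^2\vartheta)I)}{\bar J_0(p)}-1\right).
\]
This function vanishes at $\vartheta=\pi/4$, and its derivatives are bounded uniformly in $v$. Its $\vartheta$-derivative at $\pi/4$ tends to $3\ell/2$ as $p,v\to0$. By the implicit function theorem it takes the value $g$ at $\vartheta=\Theta(p,g)$, for $(p,g)$ in a fixed neighbourhood of $0$. The function $\Theta$ has bounded derivatives, is even in $p$, and satisfies $\Theta(p,0)=\pi/4$.

Construct $f_0$ with the weight $m_n(u)=\E\bar J_0(\nabla\phi_c(u))$. For $\omega\in\{-1,1\}^N$ put $g_\omega=(f_0/f_\omega-1)/v$. This function is supported in the cubes, is $O(1/\log n)$, and satisfies $\|\nabla^kg_\omega\|\lesssim h^{-k}$. Define
\begin{equation}\label{match}
\vartheta=\Theta(\nabla\phi_c,g_\omega),\qquad f=f_0\,\frac{\bar J_0(\nabla\phi_c)}{\bar J(\nabla\phi_c,\Sigma)} .
\end{equation}
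Then $f=f_\omega(1+R)$, where $1+R=\bar J(\nabla\phi_c,\Sigma_0)/\bar J(\nabla\phi_c,\Sigma)$. Outside the cubes $\vartheta$ is constant, so $R=0$ there.

We now bound $R$. For $1\le k\le3$, expand $\nabla^k\vartheta$ by the chain rule. Terms that contain a derivative of $g_\omega$ are $O(h^{-1}s_*^{1-k})$. The term $\partial_p\Theta\cdot\nabla^{k+1}\phi_c$ is $O(\eta^as_*^{a-k})$, because $\Theta$ is even in $p$. The remaining terms are $O(s_*^{2a-k})$. Hence
\[
\|\nabla^k\vartheta\|\lesssim\Xi s_*^{1-k},\qquad\Xi:=h^{-1}+\eta^as_*^{a-1}.
\]
Now $R$ is a quadratic form in $b\nabla\vartheta$, whose coefficients are smooth functions of $(\nabla\phi_c,\vartheta,b\nabla\vartheta)$. So $\|\nabla^kR\|\lesssim b^2\Xi^2s_*^{-k}$ for $0\le k\le2$. Up to logarithmic factors, $b^2\Xi^2/s_*^\beta$ is at most
\[
\Big(\frac\epsilon{s_*}\Big)^\beta\Big(\frac\epsilon h\Big)^{2-\beta}+\Big(\frac\epsilon{s_*}\Big)^2\Big(\frac h{s_*}\Big)^\beta\eta^{4a}\Big(\frac{s_*}\eta\Big)^{2a}.
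\]
The first term decays polynomially. By \eqref{identity}, the second is at most $\rho^x$ up to logarithms, where
\begin{align*}
x&=2(1-\sigma)-\beta(1+2\sigma)+4a(1+\sigma)+2a\sigma\\
&\ge1-4\sigma+3a+4a\sigma\ \ge\ 1-\tfrac{13}4\sigma+\sigma^2\ \ge\ \tfrac1{36}.
\end{align*}
The three inequalities use $\beta\le1+a$, $a\ge\sigma/4$ and $\sigma<1/3$, in that order. Thus $\|\nabla^kR\|\le n^{-c}s_*^{\beta-k}$ for $k\le2$ and some $c>0$. By interpolation, $f-f_\omega$ satisfies the second condition of Lemma \ref{lemoracle}.

\emph{Step 4: the priors.} Let $\Lambda$ be the law of $(\zeta,G)$. Under hypothesis $\omega$ we use the tilted prior $d\Lambda_\omega=Z^n\,d\Lambda/\E_\Lambda Z^n$, which cancels the normalizing constant in the likelihood. Given $(\zeta,G)$, the covariate is uniform and independent of $Y\sim P_{\phi,f}$. We claim that the other two conditions of Lemma \ref{lemoracle} hold with $\Lambda_\omega$-probability $1-o(1)$, uniformly in $\omega$.

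For $E\subset\Omega$ put $I_E=\int_EfJ(\nabla\phi)$, so that $Z=I_\Omega$. Each partial derivative of $I_E$ in $G$ is $O(\epsilon^\ell\sqrt v)$. Hence $\log Z^n$ is $1$-Lipschitz in each coordinate of $G$. Conditioning on the other coordinates gives $\Lambda_\omega(|G_{m,j}|>\log n)\lesssim e^{-(\log n)^2/4}$. So with probability $1-o(1)$ all coordinates of $G$ are at most $\log n$ in absolute value. On this event $\|\nabla\xi\|\lesssim\epsilon^a$ and $\|\nabla^2\xi\|\lesssim\epsilon^{a-1}$, which gives the first condition.

Under $\Lambda$ and given $\zeta$, the variable $I_E$ is a Lipschitz function of $G$ with squared constant $O(\epsilon^\ell v)$. By \eqref{match}, its conditional mean is $\int_Ef_0\bar J_0(\nabla\phi_c)$. Changing one $\zeta_{s,j}$ changes this mean by $O(s^\ell\eta^{2a})$, and the squares of these bounds add up to $O(\eta^{4a}/n)$. By Gaussian concentration and McDiarmid's inequality, $I_E$ is sub-Gaussian around $\int_Ef_0m_n$, with variance proxy
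\[
C(\rho^\ell v+\eta^{4a})/n\le\delta/(n\log^2n).
\]
Here we used $\eta^{4a}=h^\beta(\eta/\rho)^{2a}$. By Jensen's inequality and the bound $x\le e^{x-1}$,
\[
\E_\Lambda(d\Lambda_\omega/d\Lambda)^2\le\E_\Lambda(Z/\E_\Lambda Z)^{2n}\le\exp(Cn\delta/\log^2n).
\]
The Cauchy--Schwarz inequality now gives
\[
\Lambda_\omega\Big(\Big|I_E-\int_Ef_0m_n\Big|>\frac\delta{\log n}\Big)^2\le2\exp\Big(\frac{Cn\delta}{\log^2n}-\frac{n\delta}2\Big)\to0 .
\]
Applying this to $E=\Omega$ and $E=\{f_0\ge1\}$, and using (F3), we obtain the third condition.

\emph{Step 5: neighbouring hypotheses.} Whether $\C_n(0)$ contains the point of the graph above $u_0$ depends on $\phi(u_0)$. We therefore add this value to the data.

\begin{lemma}\label{lemtv}
Let $u_0\in\Omega$, and let $\omega,\omega'$ differ in one coordinate. The joint laws of the sample and $\phi(u_0)$ under the priors $\Lambda_\omega$ and $\Lambda_{\omega'}$ are at total variation distance $o(1)$, uniformly in $u_0,\omega,\omega'$.
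\end{lemma}

\begin{proof}
The covariates can be ignored. Write $Y_i=(u_i,y_i)$ and $y_0=\phi(u_0)$. The joint law of $\zeta$, $(u_i)_{i\ge1}$ and $(y_i)_{i\ge0}$ is proportional to
\begin{equation}\label{mixture}
\Lambda(d\zeta)\,du_1\cdots du_n\ \E_G\Big[\prod_{i=1}^nf(u_i)J(\nabla\phi(u_i))\ \prod_{i=0}^n\I\{\phi(u_i)\in dy_i\}\Big].
\end{equation}
Link two of the points $u_0,\dots,u_n$ if their distance is at most $C_0\epsilon$. The expectation in \eqref{mixture} factorizes over the connected components. By \eqref{match} and the independence of $\xi(u)$ and $\nabla\xi(u)$, an isolated point $u_i$ with $i\ge1$ contributes
\[
f_0(u_i)\,\bar J_0(\nabla\phi_c(u_i))\ \mathcal N(\phi_c(u_i),b^2)(dy_i).
\]
If $u_0$ is isolated, it contributes only the Gaussian law. Neither factor depends on $\omega$. Let $B$ be the union of the two cubes on which $f_\omega$ and $f_{\omega'}$ differ. A component that misses $B$ also contributes the same factor under $\omega$ and $\omega'$.

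\emph{The design.} Let $\mathcal K$ be the set of linked pairs of sample points with at least one point in $B$. For $k\in\mathcal K$, let $d_k$ be the distance from the pair to the other points, including $u_0$. Let $\mathcal E$ be the event that $u_0$ is isolated, that $d_k\ge5\sqrt\ell\,s_*$ for all $k\in\mathcal K$, and that
\begin{equation}\label{sum}
\sum_{k\in\mathcal K}\min(d_k,\eta)^{-4a}\le\epsilon^{-4a}\log n .
\end{equation}
Note that \eqref{sum} implies $|\mathcal K|\le\rho^{-4a}\log n$.

For parameters as in Step 4, the $u_i$ are i.i.d.\ with a bounded density. Then $u_0$ is isolated with probability $1-O(\rho^\ell)$. By \eqref{identity} and $nh^\ell\ge1$,
\[
\E|\mathcal K|\lesssim\rho^{-4a},\qquad\E\#\{k:d_k\le r\}\lesssim n^3h^\ell\epsilon^\ell r^\ell+n^2\epsilon^\ell r^\ell\lesssim\rho^{-4a}(r/\eta)^\ell .
\]
At $r=5\sqrt\ell\,s_*$ the last bound is $O(\log^{-\ell}n)$. Since $\ell>4a$, a dyadic sum over $r$ shows that the left side of \eqref{sum} has mean $O(\epsilon^{-4a})$. Thus $\mathcal E$ has probability $1-o(1)$ under both hypotheses. From now on we condition on $\mathcal E$. The only components whose factors can differ are then the pairs in $\mathcal K$.

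\emph{One hidden coefficient per pair.} For $k=\{i,i'\}\in\mathcal K$, let $s_k$ be the largest scale of $\phi_c$ that does not exceed $d_k/(5\sqrt\ell)$. Then $s_k\asymp\min(d_k,\eta)$. Let $j_k$ be a lattice point nearest to $u_i/s_k$, and put $\zeta_k=\zeta_{s_k,j_k}$. The cutoff $\chi(u/s_k-j_k)$ equals $1$ near the pair and vanishes near all the other points. So $\zeta_k$ appears only in the factor of $k$.

Integrate $\zeta_k$ out of that factor, for every $k$, and reveal all the other coefficients. The measure \eqref{mixture} becomes a measure that is common to $\omega$ and $\omega'$, times a product of finite measures $\mu_{\omega,k}(dy_i,dy_{i'})$. We compare first the masses of these measures, and then their normalized versions $\bar\mu_{\omega,k}$.

\emph{Masses.} We have $f/f_0=1+O(v)$. Moreover $\nabla\xi$ is centred with covariance $O(v)$, and $J$ has bounded derivatives. Hence the mass of $\mu_{\omega,k}$ is
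\[
f_0(u_i)f_0(u_{i'})\,\E_{\zeta_k}\big[J(\nabla\phi_c(u_i))J(\nabla\phi_c(u_{i'}))\big]\,(1+O(v)).
\]
Since $|\mathcal K|v\le(\eta/\rho)^{2a}\to0$, the products of the masses under $\omega$ and $\omega'$ have ratio $1+o(1)$, uniformly. So all the revealed variables other than the heights of the pairs have joint laws at distance $o(1)$. Given these variables, the heights of the pairs have law $\bigotimes_k\bar\mu_{\omega,k}$.

\emph{Normalized laws.} The measure $\bar\mu_{\omega,k}$ is the law of $(\phi(u_i),\phi(u_{i'}))$ after $(\zeta_k,G)$ is reweighted by a density that is within $O(\eta^{2a})$ of $1$ in $L^2$. Dropping this weight costs $O(\eta^{2a})$ in Hellinger distance.

Define $\mathcal V=\mathcal V(\zeta_k,G)\in\R^{\ell+1}$ by the following identity between affine functions of $u$:
\[
s_k^{1+a}\langle\mathcal V,(1,u/s_k-j_k)\rangle=\xi(u_i)+\frac{\xi(u_{i'})-\xi(u_i)}{\|u_{i'}-u_i\|^2}\langle u_{i'}-u_i,u-u_i\rangle .
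\]
At the two points, $\phi$ coincides with $\phi_c$ in which $\zeta_k$ is replaced by $\zeta_k+\mathcal V$.

Let $G'$ collect the boundedly many coordinates of $G$ that affect the segment $[u_i,u_{i'}]$. For $\|\zeta_k\|\le2$, the derivatives of $\vartheta$ in $\zeta_k$ up to order two are bounded, and their gradients in $u$ are $O(1/s_*)$. On the segment, the corresponding derivatives of $\xi$ and $\nabla\xi$ are therefore $O(b\|G'\|)$ and $O(\sqrt v\|G'\|)$. It follows that
\[
\|\mathcal V(\cdot,G)\|_{\mathcal C^2}\lesssim\sqrt v\,s_k^{-a}\|G'\| .
\]
Since $\mathcal V$ is odd in $G$, Lemma \ref{lemhide} and the convexity of $d_H^2$ give $d_H(\zeta_k+\mathcal V,\zeta_k)\lesssim vs_k^{-2a}$.

Thus both $\bar\mu_{\omega,k}$ and $\bar\mu_{\omega',k}$ are within $O(\eta^{2a}+vs_k^{-2a})$ of the law of $(\phi_c(u_i),\phi_c(u_{i'}))$. By \eqref{sum},
\[
\sum_{k\in\mathcal K}d_H^2(\bar\mu_{\omega,k},\bar\mu_{\omega',k})\lesssim(\eta/\rho)^{4a}\log n+\log^{-3}n\to0 .
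\]
The squared Hellinger distance is subadditive over products, so the lemma follows.
\end{proof}

\emph{Step 6: conclusion.} Draw $\omega$ uniformly, and then draw $(\zeta,G)$ from $\Lambda_\omega$. Call $u_0\in E_j$ wrong if $\I\{(u_0,\phi(u_0))\in\C_n(0)\}\ne\I\{\omega_j=1\}$. By Lemma \ref{lemtv}, each $u_0$ is wrong with probability at least $1/2-o(1)$. As in part (a), the wrong points have Lebesgue measure at least $\Delta/10$ with probability at least $1/3$.

By Steps 3 and 4, Lemma \ref{lemoracle} applies with probability $1-o(1)$. When it applies, the law belongs to $\mathcal P$, and the graph above the wrong points lies in $\C_n(0)\triangle\C_P(0)$. Since $J\ge1$, some $P\in\mathcal P$ satisfies $\mathbb P(\mathcal L(\C_n)\ge\Delta/10)\ge1/4$. Finally $\Delta\asymp n^{-\gamma\theta_2}/\log^3n$. \qed

\end{document}
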